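# Integer Flows and Weak k-Majorization: a Fixed-Parameter Reduction to Exact Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integer network flows that are judged by their cost and their $k$ largest arc loads. The criterion may be any convex nondecreasing function that is symmetric in these loads. A special case is minimum cost flow under a weak $k$-majorization constraint, a topic proposed by Dahl. We give fixed-parameter reductions, in both directions, between this problem and weighted bipartite exact matching. It follows that an optimal flow can be found in randomized time $(2k)^{O(k^2)}(L+\|c\|_\infty)^{O(1)}$, where $L$ is the binary input length and $c$ is the cost vector. Thus the degree of the polynomial does not depend on $k$, and only the costs are counted in unary. For nonnegative flows and nonnegative binary costs, the majorization constrained problem has a randomized fixed-parameter approximation scheme that meets the constraint exactly. The proofs rest on two structural theorems valid for all box-integral polytopes. We also show that the problem is strongly NP-hard for unbounded $k$, W[1]-hard for general totally unimodular systems, and W[2]-hard without convexity.

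*Keywords:* Majorization; integer flows; fixed-parameter tractability; exact matching.

## 1 Introduction

Majorization compares vectors through the sums of their largest components, see [12]. Dahl [4] studied the variant in which only the first $k$ of these sums matter. A vector $x\in\mathbb R^n$ is *weakly $k$-majorized* by $q\in\mathbb R^k$, written $x\prec_k q$, if
$$\sum_{j=1}^r x_{[j]}\le \sum_{j=1}^r q_{[j]}\qquad\text{for } r=1,\dots,k,$$
where $x_{[j]}$ is the $j$'th largest component of $x$. He found the vertices and facets of the integer hull of this set, see also Dahl and Margot [5]. These results solve integer programs in which $x\prec_k q$ is the only constraint. The last section of [4] asks for structural and algorithmic results when the constraint is added to a network problem. There it limits the load of the busiest arc, the total load of the two busiest arcs, and so on.

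For fractional flows the resulting problem is a linear program. Several related problems are also well understood. Veinott [16] showed that the loads on the arcs leaving one node can be balanced in all these senses at once. Frank and Murota [8] minimize the sorted load vector of an integer flow lexicographically, on an arbitrary set of arcs. Puerto, Rodríguez-Chía and Tamir [14] treat the sum of the $k$ largest components, and weighted combinations of such sums, as objective functions.

These results do not decide whether some integer flow satisfies $x\prec_k q$, since on a general arc set the $k$ inequalities are in conflict. One can guess the busiest arcs and apply integer programming in fixed dimension, but there are about $n^k$ guesses. Nor does it help to regard the inequalities as general side constraints. Lassota and Ligthart [10] solve matching and flow problems with $h$ side constraints, for unary costs and coefficients, in randomized time whose exponent grows with $h$, and they prove W[1]-hardness in $h$.

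In this paper we remove $k$ from the exponent. We do so not only for weak $k$-majorization, but for every convex nondecreasing function of the cost and the $k$ largest loads that is symmetric in the loads. Capacities, demands and $q$ are given in binary. The algorithm is randomized and pseudo-polynomial in the costs. Both restrictions come from one subroutine, weighted bipartite exact matching. Either can be removed here if and only if it can be removed from fixed-parameter algorithms for that problem.

There are two main steps. First, an averaging argument produces a short list of arc sets. One of them contains all but $O(k^2)$ units of the load by which an optimal flow exceeds its $k$'th largest component. Secondly, the cost of placing the remaining units optimally is shown to be convex on residue classes modulo a number of order $k^3$, whatever the size of the network.

The idea of recovering convexity on residue classes comes from Cslovjecsek et al. [2], and was developed for integer hulls and value functions in [7], [9], [10], [11]. Those results concern matrices that are small, block structured or of matching type. We need a version for the minimum of a large family of perturbed value functions, and obtain it from a perturbed form of Jensen's inequality (Lemma 6). The final passage from bounded flows to exact matching follows [1] and [10].

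Section 2 states the problem and the main theorem. Sections 3 and 4 contain the two structural results. The algorithms are given in section 5 and the hardness results in section 6.

**Notation.** We let $\mathbb N_r=\{1,\dots,r\}$, $\alpha^+=\max\{\alpha,0\}$ and $x(K)=\sum_{e\in K}x_e$. The restriction of $x$ to $K$ is $x_K$, and $\chi^e$ is the $e$'th unit vector. A polytope is *box-integral* if its intersection with each box with integer bounds is empty or has integral vertices. Totally unimodular systems with integral right-hand sides define such polytopes, see [15]. A *flow polytope* consists of the flows in a loopless digraph with prescribed integer net outflows at the nodes and finite integer lower and upper bounds on the arcs. A randomized algorithm may err with probability $1/3$, which can be lowered by repetition. For parameterized complexity and the exponential time hypothesis (ETH), see [3].

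## 2 Weak k-majorization and flow optimization

Throughout, $X\subseteq\mathbb R^E$ is a nonempty box-integral polytope given by a rational linear system, $m=|E|$ and $c\in\mathbb Z^E$. A set $F\subseteq E$ with $n=|F|\ge k$ is also given. For $x\in\mathbb R^E$ the symbols $x_{[j]}$ and $x\prec_k q$ always refer to $x_F$, and $x^{[k]}=(x_{[1]},\dots,x_{[k]})$. The binary length of the input is $L$. We fix an integer $\Gamma\ge1$ of polynomial length such that $|c^Tx|\le\Gamma$ and $\|x\|_\infty\le\Gamma$ on $X$.

A *criterion* is a convex nondecreasing function $\Phi:\mathbb R\times\mathbb R^k\to\mathbb R$ that is symmetric in its last $k$ arguments. It is given by an oracle that compares its values at two integral points. For $p,p'\in\mathbb R^k$, the relation $p\prec_kp'$ means that $p$ lies below a convex combination of permutations of $p'$, see [12]. Hence
$$\gamma\le\gamma',\quad p\prec_k p'\quad\Longrightarrow\quad\Phi(\gamma,p)\le\Phi(\gamma',p').\tag{1}$$
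Our problem is
$$\min\{\Phi(c^Tx,x^{[k]})\mid x\in X,\ x\text{ integral}\}.\tag{2}$$
For an integral vector $q$ with $q_1\ge\dots\ge q_k$, it contains the problem
$$\min\{c^Tx\mid x\in X,\ x\prec_k q,\ x\text{ integral}\}.\tag{3}$$
Indeed, take $\Phi(\gamma,p)=\gamma+(2\Gamma+1)\max_{K\subseteq\mathbb N_k}\big(p(K)-q(\mathbb N_{|K|})\big)$, where $K=\emptyset$ is allowed. An optimal solution of (2) then solves (3) or shows that (3) is infeasible. In the same way one may, for instance, minimize the sum of squares of the $k$ largest loads of a nonnegative flow under a cost budget.

**Example.** Send two units from a source to a sink along two disjoint paths with two and four arcs. Let $F=E$, $k=6$ and $q=(2,1,1,1,0,0)$. The flow $(\frac32,\frac32,\frac12,\frac12,\frac12,\frac12)$ is the average of two permutations of $q$. It therefore lies both in the flow polytope and in the integer hull of $\{x\mid x\prec_kq\}$. Yet none of the three integer flows satisfies $x\prec_kq$. So knowing the two integer hulls does not solve (3).

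In the *weighted exact matching* problem (WEM) we are given a bipartite graph with integer edge costs, a set of red edges and a number $\kappa$. We seek a cheapest perfect matching with exactly $\kappa$ red edges, if one exists.

**Theorem 1** *Let $X$ be a flow polytope and $\Phi$ a criterion.*

*(i) Given an oracle for WEM, problem (2) can be solved deterministically in time $(2k)^{O(k^2)}L^{O(1)}$. In every call $\kappa\le(2k)^{O(k)}$, and the costs have absolute value at most $4k(k+1)m\|c\|_\infty+1$.*

*(ii) Problem (2) can be solved in randomized time $(2k)^{O(k^2)}(L+\|c\|_\infty)^{O(1)}$.*

*(iii) If the arcs in $F$ have a common tail, problem (2) can be solved deterministically in time $(2k)^{O(k^2)}L^{O(1)}$.*

In particular, the existence of an integer flow with $x\prec_kq$ can be decided in randomized time $(2k)^{O(k^2)}L^{O(1)}$. The proof is completed in section 5.2. It uses the following result of Veselov, Gribanov, Zolotykh and Chirkov [17], who prove it for a larger class of functions.

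**Lemma 2** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and let $R\ge2$ be an integer. Given an oracle that compares values of $\phi$ at integral points, one can minimize $\phi$ over the integral points of Euclidean norm at most $R$ with $(2d)^{O(d^2)}(\log R)^{O(1)}$ oracle calls and bit operations.*

The lemma also applies to lexicographic minimization of a pair $(\phi_0,\phi_1)$ of convex functions. Only finitely many points can be queried within the time bound. On these, $\lambda\phi_0+\phi_1$ induces the lexicographic order when $\lambda$ is large.

## 3 Locating the heavy components

In this section we replace the $n^k$ guesses for the largest components by $(2k)^{O(k)}$ guesses, at the price of a small remainder. Put
$$H=2k(k+1),\qquad S(x)=\{e\in F\mid x_e>x_{[k]}\},$$
so that $|S(x)|<k$. We call $B$ a *core* of an integral point $z$ if
$$B\subseteq S(z)\quad\text{and}\quad\sum_{e\in F\setminus B}(z_e-z_{[k]})^+<H.$$
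Clearly $S(z)$ itself is a core of $z$.

Let $B\subseteq F$ with $|B|<k$, let $\rho\in\{0,\dots,k\}^B$ and let $T\subseteq F\setminus B$. The following relaxation $R(B,\rho,T)$ is designed for points of which $B$ is not yet a core. Its variables are $x,\gamma,p,\eta$.
$$
\begin{array}{ll}
\min&\Phi(\gamma,p)\quad\text{subject to}\\
\text{(i)}&x\in X,\quad c^Tx\le\gamma,\quad x_B=\rho+(k+1)\eta;\\
\text{(ii)}&p_1\ge\dots\ge p_k,\quad x\prec_kp;\\
\text{(iii)}&\sum_{e\in F}(x_e-p_k)^+\le p(\mathbb N_k)-kp_k;\\
\text{(iv)}&\sum_{e\in B}(x_e-p_k)^+\le p(\mathbb N_k)-kp_k-H;\\
\text{(v)}&x_e\le p_k\quad\text{for }e\in T;\\
\text{(vi)}&\gamma,p,\eta\text{ are integral, with components in }[-\Gamma,\Gamma].
\end{array}\tag{4}
$$

This problem can be solved in time $(2k)^{O(k^2)}L^{O(1)}$. Since $\sum_{j\le r}x_{[j]}=\min_\theta\big(r\theta+\sum_{e\in F}(x_e-\theta)^+\big)$, the constraints other than integrality have a linear formulation of polynomial size. Let $P$ be its projection onto the at most $2k$ variables $(\gamma,p,\eta)$. If $P\neq\emptyset$, the $\ell_1$-distance to $P$ is a convex function computable by linear programming. We minimize the pair (distance, $\Phi$) by Lemma 2 with $R=2k\Gamma$. If the distance found is zero, we recover $x$ by linear programming. Otherwise (4) is infeasible.

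A *run* at $(B,\rho)$ is the following procedure. For $i=1,\dots,k+1$, find an optimal solution $(x^i,\gamma^i,p^i,\eta^i)$ of $R(B,\rho,T_1\cup\dots\cup T_{i-1})$, and stop if there is none. Among the $e\in F\setminus B$ with $x^i_e>p^i_k$, let $T_i$ consist of the $2k$ with largest $x^i_e$, or of all of them if there are fewer. By (4)(v) the sets $T_i$ are pairwise disjoint. The run is *complete* if all $k+1$ problems are feasible.

**Lemma 3** *From a complete run one can find, in polynomial time, an integral $z\in X$ with $\Phi(c^Tz,z^{[k]})\le\max_i\Phi(\gamma^i,p^i)$.*

**Proof.** Let $\bar x,\bar\gamma,\bar p$ be the averages of the $k+1$ solutions. The vector $\bar x_B$ is integral by (4)(i). Let $z$ be a vertex minimizing $c^Tx$ over $\{x\in X\mid\lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil\}$. Then $z$ is integral, $z_B=\bar x_B$ and $c^Tz\le\bar\gamma$. By (1) and the convexity of $\Phi$, it suffices to prove that $z\prec_k\bar p$.

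Let $K\subseteq F$ with $r=|K|\le k$, and put $s=|K\cap B|$. Since $z(K)\le\bar x(K)+r-s$, it is enough to show that
$$\sum_{i=1}^{k+1}\big(p^i(\mathbb N_r)-x^i(K)\big)\ge(k+1)(r-s).\tag{5}$$
Every term is nonnegative by (4)(ii), so we may assume $s<r$. The $k+1$ sets $T_i$ are disjoint, so we can fix $i$ with $T_i\cap K=\emptyset$. We show that this term alone gives (5).

Write $t=p^i_k$, $\xi_e=(x^i_e-t)^+$ and $\psi(j)=p^i(\mathbb N_j)-jt$. The function $\psi$ is concave and nondecreasing on $\{0,\dots,k\}$. Put $\sigma=\psi(k)-\xi(B)$. Constraints (iii) and (iv) say that $\xi(F\setminus B)\le\sigma$ and $\sigma\ge H$.

If $e\in K\setminus B$ and $\xi_e>0$, then $T_i$ has $2k$ elements, each with $\xi$-value at least $\xi_e$. Therefore
$$\xi(K\setminus B)\le(r-s)\frac{\sigma}{2k}.$$
Constraint (ii), applied to the elements of $K\cap B$ with $\xi_e>0$, gives $\psi(s)\ge\xi(K\cap B)$. Also $\psi(k)\ge\xi(K\cap B)+\sigma$. By concavity,
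$$\psi(r)\ge\frac{k-r}{k-s}\,\psi(s)+\frac{r-s}{k-s}\,\psi(k)\ge\xi(K\cap B)+(r-s)\frac\sigma k .$$
Consequently
$$p^i(\mathbb N_r)-x^i(K)\ge\psi(r)-\xi(K)\ge(r-s)\frac{\sigma}{2k}\ge(r-s)(k+1).\qquad\square$$

**Theorem 4** *For every box-integral $X$ and every criterion, one can compute deterministically, in time $(2k)^{O(k^2)}L^{O(1)}$, a family $\mathcal B$ of $(2k)^{O(k)}$ subsets of $F$, each of size less than $k$, such that some member of $\mathcal B$ is a core of an optimal solution of (2).*

**Proof.** We build a search tree whose nodes are pairs $(B,\rho)$, starting from $B=\emptyset$. At a node we add $B$ to $\mathcal B$ and perform a run. If the run is complete, we also add $S(z')$, where $z'$ is the point given by Lemma 3.

Let $T$ be the union of the sets $T_i$ found in the run. If $|B|<k-1$, the node gets a child for each $e\in T$ and each extension of $\rho$ to $B\cup\{e\}$. A node has at most $2k(k+1)^2$ children and the depth is less than $k$. This gives the stated bounds.

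Let $z$ be optimal in (2). Among the nodes with $B\subseteq S(z)$ and $z_B\equiv\rho\pmod{k+1}$, choose one with $|B|$ largest. If $B$ is a core of $z$ we are done, so assume that it is not. Then $B\ne S(z)$, hence $|B|<k-1$, and the maximality of $|B|$ gives $T\cap S(z)=\emptyset$.

It follows that $x=z$, $\gamma=c^Tz$, $p=z^{[k]}$, with the corresponding $\eta$, is feasible in every problem of the run at this node. Here (iii) holds with equality, (iv) holds because $B$ is not a core, and (v) holds because $T\cap S(z)=\emptyset$. So the run is complete, and all its optimal values are at most that of (2). By Lemma 3 the point $z'$ is optimal in (2), and its core $S(z')$ belongs to $\mathcal B$. $\square$

## 4 Convexity on residue classes

Once a core is known, fewer than $H$ units of excess remain to be placed. Each placement gives a convex cost function, but we need the minimum over all placements. We show that this minimum is still convex on suitable sublattices.

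Think of $y\in\mathbb R^F$ as a vector of capacities, and define the *overflow* $\nu(x,y)=\sum_{e\in F}(x_e-y_e)^+$. A convex function $g:\mathbb R^F\to\mathbb R$ is called *edge-affine* if
$$g(a)+g(a+\chi^e)=2g(a+\tfrac12\chi^e)\qquad\text{for all }a\in\mathbb Z^F,\ e\in F.$$

**Lemma 5** *For any $c$ and any $\Lambda\ge0$, the function $g(y)=\min_{x\in X}\big(c^Tx+\Lambda\nu(x,y)\big)$ is convex and edge-affine. For integral $y$ the minimum is attained at an integral point.*

**Proof.** The minimand is jointly convex in $(x,y)$, so $g$ is convex. Each $x\in X$ is a convex combination of integral points of $X$ in the box $[\lfloor x\rfloor,\lceil x\rceil]$. For integral $y$ the minimand is affine on this box, which proves the last statement.

Let $x$ attain $g(a+\frac12\chi^e)$, and write it as such a combination. Order the points by their $e$'th component and cut the total weight into a lower and an upper half, splitting one weight if necessary. The barycenters $x',x''\in X$ of the halves lie in the same box and have average $x$. Moreover $x'_e\le x''_e\le x'_e+1$, and at least one of $x'_e,x''_e$ is an integer.

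Put $\alpha'=x'_e-a_e$ and $\alpha''=x''_e-a_e-1$, so that $\alpha'\ge\alpha''$. If $\alpha'>0>\alpha''$, then $a_e<x'_e\le x''_e<a_e+1$, which is impossible. Hence $(\alpha')^++(\alpha'')^+=(\alpha'+\alpha'')^+$. The other terms of $\nu$ are affine on the box, and so
$$\nu(x',a)+\nu(x'',a+\chi^e)=2\nu(x,a+\tfrac12\chi^e).$$
Thus $g(a)+g(a+\chi^e)\le2g(a+\frac12\chi^e)$. Convexity gives the opposite inequality. $\square$

The next lemma says that Jensen's inequality survives when each of its points is given its own small displacement.

**Lemma 6** *Let $g$ be convex and edge-affine, and let $h$ be a positive integer. Let $a^1,\dots,a^r\in\mathbb Z^F$ satisfy $\|a^i-a^j\|_1\le h$ for all $i,j$. If $\zeta^1,\dots,\zeta^r\in\mathbb Z^F$, $\lambda_i\ge0$ and $\sum_i\lambda_i\zeta^i=0$, then*
$$\sum_{i=1}^r\lambda_i\,g(a^i)\le\sum_{i=1}^r\lambda_i\,g(a^i+rh\,\zeta^i).$$

**Proof.** Fix $\zeta\in\mathbb Z^F$ and put $\Delta(a)=g(a+\zeta)-g(a)$. Let $a$ be integral, and let $\delta$ be $0$ or of the form $\pm\chi^e$. Then
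$$g(a+\zeta)+g(a+\zeta+\delta)=2g(a+\zeta+\tfrac12\delta)\le g(a)+g(a+2\zeta+\delta),$$
that is, $\Delta(a)\le\Delta(a+\zeta+\delta)$. By iteration,
$$\Delta(a^j)\le\Delta(a^i+s\zeta)\qquad\text{for all integers }s\ge\|a^i-a^j\|_1.\tag{6}$$

Divide the sum $g(a^i+rh\zeta)-g(a^i)=\sum_{s=0}^{rh-1}\Delta(a^i+s\zeta)$ into $r$ consecutive blocks of $h$ terms. Apply (6) with $j=i$ to the first block. In the other blocks $s\ge h$, and there we use the remaining indices $j$, one for each block. Let $\alpha^j$ be a subgradient of $g$ at $a^j$ and put $\alpha=\sum_j\alpha^j$. We obtain
$$g(a^i+rh\zeta)-g(a^i)\ge h\sum_{j=1}^r\Delta(a^j)\ge h\,\alpha^T\zeta .$$
The vector $\alpha$ depends on neither $i$ nor $\zeta$. Take $\zeta=\zeta^i$, multiply by $\lambda_i$ and sum over $i$. $\square$

**Theorem 7** *Let $g$ be convex and edge-affine. Let $\Xi\subseteq\mathbb Z^F$ be a nonempty set of vectors of $\ell_1$-norm at most $H$, and let $A$ be an integral matrix with rows indexed by $F$ and $d\le k$ columns. Put*
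$$f(w)=\min_{\xi\in\Xi}g(Aw+\xi),\qquad D=2H(k+1).$$
*Then for each $w^0\in\mathbb Z^d$ there is a convex function $\hat f:\mathbb R^d\to\mathbb R$ that agrees with $f$ on $W=w^0+D\mathbb Z^d$.*

**Proof.** We first show that $f(w)\le\sum_i\lambda_if(w^i)$ whenever $w\in W$ is a convex combination $\sum_i\lambda_iw^i$ of points of $W$. For given points, minimizing the right-hand side over $\lambda$ is a linear program with $d+1$ equations. Passing to a basic optimal solution, and adding terms of weight zero, we may assume that there are exactly $k+1$ terms.

Let $\xi^i$ attain $f(w^i)$. Put $a^i=Aw+\xi^i$ and $\zeta^i=A(w^i-w)/D$. Lemma 6 with $r=k+1$ and $h=2H$ gives
$$f(w)\le\sum_i\lambda_ig(a^i)\le\sum_i\lambda_ig(a^i+D\zeta^i)=\sum_i\lambda_if(w^i).$$

For $w\in\mathbb R^d$, let $\hat f(w)$ be the infimum of $\sum_i\lambda_if(w^i)$ over all representations of $w$ as a convex combination of points of $W$. This function is convex, is nowhere $+\infty$, and agrees with $f$ on $W$. A convex function on $\mathbb R^d$ that is nowhere $+\infty$ and is finite at one point is finite everywhere. $\square$

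**Example.** The restriction to a residue class is needed. Let $g(y)=(-y_1)^++(-y_2)^+$, let $A$ be the identity and let $\Xi=\{(2,0),(0,2)\}$. Then $f(-2,0)=f(0,-2)=0$, but $f(-1,-1)=1$.

## 5 Algorithms

### 5.1 Reduction to small excess

Let $B\subseteq F$ with $|B|<k$. A *pattern* for $B$ is a sequence of integers $\pi_1\ge\dots\ge\pi_{k-|B|}\ge0$ with sum less than $H$. We put $\pi_j=0$ for $j>k-|B|$ and define
$$\Xi(B,\pi)=\{\xi\in\mathbb Z^F\mid\xi\ge0,\ \xi_B=0,\ \xi(K)\le\pi(\mathbb N_{|K|})\text{ for all }K\subseteq F\}.$$
From now on $\Lambda=2\Gamma+1$. For $a\in\mathbb Z^F$, the *small excess problem* is
$$\min\{c^Tx+\Lambda\nu(x,a+\xi)\mid x\in X\text{ integral},\ \xi\in\Xi(B,\pi)\}.\tag{7}$$
The criterion does not occur in (7), and fewer than $H$ units of extra capacity are to be distributed.

**Proposition 8** *For every box-integral $X$, problem (2) can be solved deterministically in time $(2k)^{O(k^2)}L^{O(1)}$ with an oracle for (7).*

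**Proof.** Compute $\mathcal B$ by Theorem 4. Fix $B\in\mathcal B$ and a pattern $\pi$. For $w=(y,t)\in\mathbb R^B\times\mathbb R$, let $Aw\in\mathbb R^F$ equal $y$ on $B$ and $t$ elsewhere. Let $p(w)\in\mathbb R^k$ have the components $\max\{y_e,t\}$ for $e\in B$ and $t+\pi_j$ for $j\le k-|B|$.

For integral $w$, let $f_1(w)$ be the optimal value of (7) with $a=Aw$. Let $f_0(w)$ be the least overflow among the feasible solutions of that problem. Since $\Lambda>2\Gamma$, an optimal solution $(x,\xi)$ of (7) attains both values.

Suppose that $f_0(w)=0$. Then $c^Tx=f_1(w)$ and $x_F\le Aw+\xi$. For $K\subseteq F$ with $|K|=r\le k$ we get
$$x(K)\le rt+\sum_{e\in K\cap B}(y_e-t)^++\pi(\mathbb N_{|K\setminus B|}).$$
The last two terms add up at most $r$ of the nonnegative numbers $p(w)_j-t$. Hence $x\prec_kp(w)$, and by (1)
$$\Phi(c^Tx,x^{[k]})\le\Phi(f_1(w),p(w)).\tag{8}$$

Conversely, suppose that $B$ is a core of an optimal solution $z$. Take $w=(z_B,z_{[k]})$, and let $\pi$ list the $k-|B|$ largest of the numbers $(z_e-z_{[k]})^+$ with $e\in F\setminus B$. Then $\pi$ is a pattern, $f_0(w)=0$, $f_1(w)\le c^Tz$, and $p(w)$ is a permutation of $z^{[k]}$. For this choice the right-hand side of (8) is at most the optimal value of (2).

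It therefore suffices to do the following for each $B$, each $\pi$ and each $w^0\in\{0,\dots,D-1\}^{|B|+1}$. We minimize the pair
$$\big(f_0(w),\ \Phi(f_1(w),p(w))\big)$$
lexicographically over $w=w^0+D\zeta$, with $\zeta$ integral of norm at most $2k\Gamma$. At the end we return the best of the points $x$ belonging to these minimizers.

By Lemma 5 and Theorem 7, both $f_0$ and $f_1$ have finite convex extensions from this residue class. (For $f_0$, use Lemma 5 with zero costs and penalty $1$.) The components of $p(w)$ are convex in $w$, and $\Phi$ is convex and nondecreasing. Thus both members of the pair are restrictions of convex functions of $\zeta$, and Lemma 2 applies. A comparison takes two calls to (7) and one to the oracle for $\Phi$. The number of minimizations is at most $|\mathcal B|H^kD^k=(2k)^{O(k)}$. $\square$

### 5.2 Small excess in networks

We now solve (7) when $X$ is the flow polytope of a digraph $G$. Let $0=s_0<s_1<\dots<s_h$ be the distinct numbers among $0,\pi_1,\pi_2,\dots$, so that $h\le k$. Put $\beta_i=\sum_j(\pi_j-s_i)^+$. An integral $\xi\ge0$ with $\xi_B=0$ lies in $\Xi(B,\pi)$ if and only if
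$$\sum_{e\in F}(\xi_e-s_i)^+\le\beta_i\qquad\text{for }i=0,\dots,h.\tag{9}$$
For necessity, use the set $K=\{e\mid\xi_e>s_i\}$. For sufficiency, let $K\neq\emptyset$ and choose $s_i=\pi_{|K|}$. Then $\xi(K)\le|K|s_i+\beta_i=\pi(\mathbb N_{|K|})$.

Construct a network $G'$ as follows. Each arc $e\in F$, with tail $v$, gets a new tail $v_e$ of net outflow zero. We join $v$ to $v_e$ by the following parallel arcs:

- an arc with bounds $(-\infty,a_e]$ and cost $0$;
- an *overflow arc* with bounds $[0,\infty)$ and cost $\Lambda$;
- if $e\notin B$, *special arcs* $(e,1),\dots,(e,\pi_1)$ with bounds $[0,1]$ and cost $0$.

The arc $(e,j)$ has *type* $i$ if $s_{i-1}<j\le s_i$. For an integer flow in $G'$, let $n_i$ be the number of special arcs of type $i$ that it uses. The flow is *admissible* if
$$n_{i+1}+\dots+n_h\le\beta_i\qquad\text{for }i=0,\dots,h-1.\tag{10}$$
An admissible flow uses at most $\beta_0<H$ special arcs.

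**Lemma 9** *A cheapest admissible flow yields an optimal solution of (7). If $x^0$ is a cheapest integer flow in $G'$ among those using no special arc, then some cheapest admissible flow differs from $x^0$ by at most $H$ on every arc.*

**Proof.** Given an admissible flow, let $\xi_e$ be the number of special arcs that it uses at $e$. At least $(\xi_e-s_i)^+$ of these have type greater than $i$, so (10) implies (9). The overflow arc at $e$ carries at least $(x_e-a_e-\xi_e)^+$. Hence we obtain a solution of (7) of no greater cost.

Conversely, let $(x,\xi)$ be feasible in (7). Use the arcs $(e,1),\dots,(e,\xi_e)$, send $(x_e-a_e-\xi_e)^+$ on the overflow arc, and send the balance on the first arc. By (9) this flow is admissible, and it has the same cost.

Now let $x$ be a cheapest admissible flow. Write $x-x^0$ as a sum of unit circulations on cycles, each agreeing in sign with $x-x^0$. Fewer than $H$ of them contain a special arc. Let $\zeta$ be the sum of the others. Then $x^0+\zeta$ is a feasible flow without special arcs, so $\zeta$ has nonnegative cost. Thus $x-\zeta$ is also a cheapest admissible flow, and it is within $H$ of $x^0$. $\square$

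**Proof of Theorem 1.** By Proposition 8 and Lemma 9 it suffices to find a cheapest admissible flow.

(i) Compute $x^0$ and restrict every arc of $G'$ to values within $H$ of $x^0$. On the remaining flows $c^Tx$ varies by at most $2Hm\|c\|_\infty$. We may therefore replace $\Lambda$ by $2Hm\|c\|_\infty+1$, since both penalties order the flows first by their total on the overflow arcs and then by $c^Tx$.

Subtract the lower bounds and split each arc into at most $2H$ parallel arcs of unit capacity. In this network, let $b_v$ be the required net outflow at node $v$, and let $d^-_v$ be its indegree. Form a bipartite graph with one vertex for each unit arc on one side, and $b_v+d_v^-$ copies of each node $v$ on the other. Join each arc to all copies of its two ends.

Matching an arc to its tail stands for flow $1$ and carries the cost of the arc. Matching it to its head stands for flow $0$ and costs nothing. The number of arcs matched to copies of $v$ is $d_v^-$ plus the net outflow at $v$. Hence the perfect matchings represent exactly the integer flows.

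Give each edge that stands for flow $1$ on a special arc of type $i$ the *weight* $H^h+H^{i-1}$. All other edges get weight $0$. Consider each of the at most $H^k$ nonnegative integral vectors $(n_1,\dots,n_h)$ satisfying (10), and put
$$\kappa=\sum_in_i(H^h+H^{i-1}).$$
Since $\sum_in_iH^{i-1}<H^h$, a matching of weight $\kappa$ uses at most $\sum_in_i<H$ special arcs. By the uniqueness of base $H$ expansions, it uses exactly $n_i$ of type $i$.

Finally, replace each edge of weight $\omega\ge1$ by a path of $2\omega-1$ edges, of which the first, third, and so on are red. Put the cost of the old edge on the first edge of the path. The graph remains bipartite, and weight becomes the number of red edges. One call to WEM for each vector $(n_1,\dots,n_h)$ now finds a cheapest admissible flow. The bounds in (i) follow.

(ii) Mulmuley, Vazirani and Vazirani [13] find a perfect matching with a prescribed number of red edges, if one exists, in randomized polynomial time. By the path construction just used, the same holds for a prescribed total weight when the weights are nonnegative and given in unary.

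To solve WEM, add a constant to all edge costs to make them nonnegative, and let $M$ be one more than their sum. Give each edge its cost as weight, plus $M$ if it is red. Then try the totals $\kappa M,\kappa M+1,\dots,\kappa M+M-1$ in turn. This takes time polynomial in the size of the graph and the largest absolute cost. We repeat each test often enough that all calls in (i) are answered correctly with probability at least $2/3$.

(iii) Let $v_0$ be the common tail. Add to $G'$ a path $v_0,v_1,\dots,v_h$ through new nodes, where the arc $(v_i,v_{i+1})$ has bounds $[0,\beta_i]$ and cost $0$. Let the special arcs of type $i$ start at $v_i$ instead of $v_0$. The new bounds express (10), so (7) is an ordinary minimum cost flow problem. $\square$

### 5.3 Large costs

For problem (3) the dependence on $\|c\|_\infty$ can be traded for a small relative error in the cost. We first bound the distance to the linear relaxation.

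**Lemma 10** *Let $X$ be a flow polytope, assume that (3) is feasible, and let $x^*$ be optimal in its linear relaxation. Then (3) has an optimal solution within $\ell_\infty$-distance $U=(m+1)nk^{2k}$ of $x^*$.*

**Proof.** Let $z$ be optimal in (3) and put $B=S(z)\cup S(x^*)$. Consider the system in $(x,\theta)$ consisting of the flow constraints, the inequalities $x_e\le\theta$ for $e\in F\setminus B$, and
$$x(K)+j\theta\le q(\mathbb N_{|K|+j})\qquad\text{for }K\subseteq B,\ j\in\{0,\dots,k\},\ |K|+j\le k.\tag{11}$$
Every solution has $x\prec_kq$. Both $(z,z_{[k]})$ and $(x^*,x^*_{[k]})$ are solutions, because at least $j$ of the $k$ largest components lie outside $K$. So they are optimal for the integer program and the linear program of minimizing $c^Tx$ over this system.

The rows (11) are supported on fewer than $2k$ columns in total, so a nonsingular submatrix contains fewer than $2k$ of them. Each has $\ell_1$-norm at most $k$. The other rows form a totally unimodular matrix together with the column of $\theta$, which has at most $n$ nonzero entries there, all equal to $-1$. Expanding first along the rows (11) and then along this column bounds every subdeterminant by $nk^{2k}$.

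The theorem of Cook, Gerards, Schrijver and Tardos ([15], Theorem 17.2) states that each optimal linear solution has an optimal integer solution within $\ell_\infty$-distance the number of variables times the largest absolute subdeterminant. This gives the lemma. $\square$

**Theorem 11** *Let $X$ be a flow polytope with nonnegative lower bounds, let $c\ge0$ and let $1/\epsilon$ be a positive integer. In randomized time $(2k)^{O(k^2)}(L/\epsilon)^{O(1)}$ one can decide whether (3) is feasible and, if so, find an integer flow with $x\prec_kq$ whose cost is at most $1+\epsilon$ times the optimum.*

**Proof.** Solve the linear relaxation, and stop if it is infeasible. Restrict each arc to the integers within $U$ of $x^*$.

For each $\beta\in\{0\}\cup\{c_e\mid e\in E\}$, do the following. Require $x_e=0$ whenever $c_e>\beta$, and skip $\beta$ if no flow remains. Put $c'_e=0$ on these arcs. On the other arcs put $c'_e=\lfloor c_e/\mu\rfloor$, where $\mu=\epsilon\beta/(2mU)$; if $\beta=0$, take $c'=0$. Solve (3) with costs $c'$ by Theorem 1(ii). Since $\|c'\|_\infty\le2mU/\epsilon$, the time bound holds. Return the feasible flow found that is cheapest under $c$.

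Let $z$ be the optimal solution given by Lemma 10, and let $\beta$ be the largest cost of an arc with $z_e>0$, or $0$ if there is none. Then $\beta\le c^Tz$, and $z$ is feasible in the problem for $\beta$. The flow $x$ found for this problem satisfies
$$c^T(x-z)\le\mu\,(c')^T(x-z)+\mu\|x-z\|_1\le2mU\mu\le\epsilon\,c^Tz.\qquad\square$$

## 6 Limits of tractability

In this section $F=E$. To *shift* an arc by $\alpha$ means to add $\alpha$ to both its bounds and to adjust the net outflows at its ends accordingly. We begin with the converse of Theorem 1(i).

**Proposition 12** *WEM reduces in polynomial time to problem (3) for a flow polytope, with $k=\kappa+1$. Polynomially bounded costs remain polynomially bounded.*

**Proof.** We may assume that the graph has a perfect matching and more than $\kappa$ edges. Direct the edges from one side to the other, so that the perfect matchings become 0/1 flows. Shift each red arc by $1$, and let $q=(2,\dots,2,1)\in\mathbb Z^{\kappa+1}$. Then $x\prec_kq$ holds if and only if at most $\kappa$ red edges are used. Subtract $2\|c\|_1+1$ from the cost of each red arc. An optimal solution uses as many red edges as this bound permits, and is cheapest among such matchings. $\square$

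Consequently (3) has a fixed-parameter algorithm for flows with binary costs if and only if WEM, with parameter $\kappa$, has one. The same equivalence holds for deterministic algorithms with unary costs. A recent preprint of Du [6] announces a deterministic polynomial algorithm for bipartite exact matching. We do not use it, but in place of [13] it would make Theorems 1(ii) and 11 deterministic.

The next result shows that the parameter, the network structure and convexity are all needed.

**Proposition 13**

*(i) Feasibility of (3) for flow polytopes is strongly NP-complete when $k$ is part of the input. Under ETH it has no deterministic $2^{o(k)}L^{O(1)}$ algorithm.*

*(ii) For totally unimodular systems, (3) is W[1]-hard in $k$, even with costs in $\{0,-1\}$.*

*(iii) Minimizing $x_{[k]}$ over integer flows is W[2]-hard in $k$. This objective is symmetric and nondecreasing, but not convex.*

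**Proof.** (i) Take a 3-SAT formula with $s$ clauses, and add two new variables to each clause. The original formula is satisfiable if and only if some assignment makes exactly three of the five literals true in every clause.

For each variable, create two nodes joined by two disjoint directed paths of unit capacity, one for each truth value, and send one unit between them. For each occurrence of the variable in clause $j$, the path that makes the literal true gets two arcs with labels $4j-3$ and $4j$. The other path gets two arcs with labels $4j-2$ and $4j-1$. Shift each arc by twice its label, and let $k=n=20s$.

For each label $\ell$, let $q$ have five entries from $\{2\ell,2\ell+1\}$. Three of them are odd if $\ell\in\{4j-3,4j\}$ for some $j$, and two are odd otherwise.

In $q$ and in every integer flow $x$, clause $j$ contributes ten odd entries whose labels sum to $5(8j-3)$. So $x$ and $q$ have the same sum and the same sum of squares. If $x\prec_kq$, then $x$ is a convex combination of permutations of $q$ and lies on the sphere through them. Hence $x\prec_kq$ holds if and only if $x$ is a permutation of $q$. This says that every clause has exactly three true literals. All numbers are polynomially bounded, and ETH excludes $2^{o(s)}$ algorithms for 3-SAT, see [3].

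(ii) Given a graph, take variables $1\le x_v\le2$ for its vertices and $0\le x_e\le1$ for its edges. Impose $x_e-x_v\le-1$ whenever $v$ is an end of $e$. The system is totally unimodular. Let $q=(2,\dots,2,1)\in\mathbb Z^{\kappa+1}$. The minimum of $-\sum_ex_e$, summed over the edges, equals $-\binom\kappa2$ if and only if the graph has a clique of size $\kappa$.

(iii) Take a set cover instance with $h$ elements. A source of supply $h$ is joined to each set by an arc of capacity $h$, and these arcs are shifted by $1$. Each set is joined to its elements by arcs of capacity $1$, and each element has demand $1$. There is an integer flow with $x_{[\kappa+1]}\le1$ if and only if at most $\kappa$ sets cover all elements. $\square$

## 7 Conclusions

Minimum cost integer flow under a weak $k$-majorization constraint is equivalent, under fixed-parameter reductions, to weighted bipartite exact matching. With unary costs it has a randomized fixed-parameter algorithm, and so does the minimization of every convex nondecreasing symmetric criterion of the cost and the $k$ largest loads. The network is used only in the small excess problem (7). The method therefore applies to any other class of box-integral polytopes for which that problem is fixed-parameter tractable.

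We have not settled whether exact optimization with binary costs is fixed-parameter tractable on arbitrary arc sets. By Theorem 1(i) and Proposition 12 this is a question about matchings alone. It would also be of interest to close the gap between the upper bound $(2k)^{O(k^2)}$ and the lower bound of Proposition 13(i).
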